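# A Loss Guarantee for Gradually Induced N:M-Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trained layer can be pruned to N:M sparsity by running proximal gradient on a polynomial regularizer whose weight grows slowly. We ask how large the final loss can be, and bound it by the spectrum of the Hessian. Consider 2:4 sparsity, $d$ weights in $[-1,1]$, and normalized features of effective rank $\rho\le d$. With a little Gaussian noise, the iteration reaches expected squared loss $6\rho^{1/3}d^{2/3}+\varepsilon$ in polynomially many steps, whatever the correlations. A penalty that keeps cells from growing improves this to $16\rho+\varepsilon$, which is optimal up to a constant. The results extend to all $2\le N<M$ and to smooth nonconvex losses. In contrast, SparseGPT with its default damping can incur loss $e^{\Omega(d)}$, and the masks of both Wanda and SparseGPT can force loss $\Omega(d^2)$ after optimal refitting.

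## 1 INTRODUCTION

Modern accelerators support weight matrices in which each cell of $M$ consecutive weights has at most $N$ nonzeros. The standard one-shot methods, Wanda (Sun et al., 2024) and SparseGPT (Frantar & Alistarh, 2023), decide on each cell once. Kübler et al. (2025) instead penalize the sum of all products of $N+1$ weight magnitudes in a cell, and increase the penalty slowly. They argue that this yields better masks, and support the claim with a toy problem and experiments. Their theory for the method concerns a single proximal step. Liu et al. (2025) extend the method to end-to-end losses and show convergence to critical points. Neither work bounds the loss of the pruned model.

We ask whether gradual pruning has such a bound when the features are arbitrarily correlated. Global optimality cannot supply one, since a local method need not reach a global minimum. The bound comes from the *negative curvature* of the regularizer. A cell that is not yet sparse can lower its penalty by moving mass between two weights, and only curvature of the loss can prevent this. The spectrum of the Hessian therefore limits how many cells stay far from sparse at each penalty level. Integrating over the schedule bounds the final loss.

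Our main result, Theorem 6, shows that proximal gradient with noise attains this bound in polynomially many steps. The table lists the consequences for 2:4 sparsity, weights in $[-1,1]$, and a Hessian with unit diagonal and effective rank $\rho$.

| Method | Worst-case squared loss |
|---|---|
| SparseGPT | $e^{\Omega(d)}$ (Theorem 10) |
| Wanda or SparseGPT, with optimal refitting | $\Omega(d^2)$ (Theorem 10) |
| Independent unbiased rounding | $O(d)$ (known, Section 2.2) |
| Noisy gradual pruning | at most $6\rho^{1/3}d^{2/3}+\varepsilon$ (Corollary 7) |
| Noisy gradual pruning with a cap | at most $16\rho+\varepsilon$ (Corollary 7) |
| Every method | $\Omega(\rho)$ (Fact 8) |

All proofs are collected in Appendix A.

## 2 PROBLEM AND RELATED WORK

### 2.1 Gradual Pruning

Fix $2\le N<M$. A vector $w\in\mathbb R^d$, $d=nM$, consists of cells $w_1,\dots,w_n\in\mathbb R^M$. Let $e_k$ be the $k$-th elementary symmetric polynomial. The regularizer of Kübler et al. and the penalized objective are
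$$r(w_c)=e_{N+1}(|w_c|),\qquad R(w)=\sum_c r(w_c),\qquad L_\lambda=L+\lambda R .$$
We have $R(w)=0$ exactly when $w$ is N:M sparse. Pruning starts at the dense weights $w^*$ and uses the schedule $\lambda_k=\lambda_0\beta^k$ with $\beta>1$. We write $R^*=R(w^*)$, and $\Pi w$ keeps the $N$ largest magnitudes in each cell.

Throughout, the loss $L$ is $C^2$ and satisfies
$$L\ge0,\qquad L(w^*)=0,\qquad \|\nabla^2L\|\le K .$$
It need not be convex. The main example is the *squared loss* of one row,
$$L(w)=(w-w^*)^\top H(w-w^*),\qquad H\succeq0,$$
with features rescaled so that $H_{ii}=1$. If $\gamma_1\ge\gamma_2\ge\dots$ are the eigenvalues of $H$, its *effective rank* is
$$\rho=\sum_k\min\{1,\gamma_k\}\le\operatorname{rank}H .$$
*Refitting* means minimizing $L$ with the mask fixed. It is the limit of the masked gradient updates of Kübler et al.

### 2.2 Guarantees for Pruning

Wanda is optimal for diagonal $H$ (Kübler et al., 2025), and Koyuncu (2026) analyzes one-shot magnitude pruning of random weights. For arbitrary $H$, one can round the cells independently with an unbiased estimator (Chmiel et al., 2023). The variances add, so the loss is $O(d)$, with no gain from low rank. Zhang & Saab (2024) obtain rank-dependent bounds, up to logarithms, for a stochastic method with unstructured masks.

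Eigenvalue bounds on rounding errors are familiar from discrepancy theory (Larsen, 2017; Bansal et al., 2018; Harshaw et al., 2024), which has also been applied to quantization (Chee et al., 2025). For the squared loss, pairing up weights and calling such an algorithm is another route to the order $\rho$. What we add is that plain noisy proximal gradient achieves spectral bounds, and that it does so for nonconvex losses too.

### 2.3 Second-Order Conditions

Second-order conditions are known to force sparsity under separable concave penalties (Chen et al., 2010). The mass transfers below resemble pipage rounding (Ageev & Sviridenko, 2004), and we measure stationarity in the scaled form of Bian et al. (2015).

Noise escapes saddles of smooth objectives (Chen et al., 2019), and of nonsmooth ones whose Moreau envelope is regular near critical points (Davis et al., 2021). We assume no such regularity, because weights enter and leave the support as $\lambda$ moves. Instead we track a free energy, as Balasubramanian et al. (2022) do for smooth potentials. We bound its entropy term with a reverse Gaussian kernel, as in Sohl-Dickstein et al. (2015).

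## 3 THE LOSS OF GRADUAL PRUNING

### 3.1 Negative Curvature of the Regularizer

Put $q=\frac{N+1}{N-1}$, and write $|u|_{-ij}$ for $|u|$ with entries $i$ and $j$ removed. Given nonzero entries $u_i,u_j$ of a cell, their *transfer direction* is
$$v=\big(\operatorname{sgn}(u_i)\mathbf e_i-\operatorname{sgn}(u_j)\mathbf e_j\big)/\sqrt2 .$$
Until one of the two entries vanishes, moving along $v$ preserves $|u_i|+|u_j|$. Since
$$r(u)=|u_iu_j|\,e_{N-1}(|u|_{-ij})+(|u_i|+|u_j|)\,e_N(|u|_{-ij})+e_{N+1}(|u|_{-ij}),$$
the regularizer is quadratic along $v$, with second derivative $-e_{N-1}(|u|_{-ij})$. This curvature controls its value.

**Lemma 1 (Curvature dominates value).** *Let $u$ have more than $N$ nonzero entries, and let $i,j$ index the two of smallest magnitude. Then $r(u)\le e_{N-1}(|u|_{-ij})^q$.*

To measure the opposing curvature of the loss, define for $k\le n$
$$\theta_k=\sup_{w,V}\ \gamma_{\min}\big(V^\top\nabla^2L(w)V\big).$$
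Here the $k$ columns of $V$ have the form $(\pm\mathbf e_i\pm\mathbf e_j)/\sqrt2$ and lie in $k$ distinct cells. Taking $w=w^*$ shows $\theta_k\ge0$. By the Courant–Fischer theorem, $\theta_k\le\sup_w\gamma_k(\nabla^2L(w))$. For the squared loss, each column also satisfies $v^\top Hv\le2$, so
$$\theta_k\le4\min\{1,\gamma_k\}.\tag{1}$$

Let $\tilde w$ be obtained from $w$ by zeroing some entries, possibly none. In every non-sparse cell of $\tilde w$, take the transfer direction of the two smallest nonzero entries, and collect these directions in $V$. The Hessian of $\alpha\mapsto L_\lambda(w+V\alpha)$ at zero is
$$\Gamma=V^\top\nabla^2L(w)V-\lambda\operatorname{diag}\big(e_{N-1}(|w_c|_{-ij})\big)_c .$$

**Lemma 2 (Few cells are far from sparse).** *If $\Gamma\succeq-\nu I$ with $\nu\ge0$, then the $k$-th largest of the numbers $r(\tilde w_c)$ is at most $((\theta_k+\nu)/\lambda)^q$.*

We call $w$ *stable* at $\lambda$ if $\Gamma\succeq0$ for $\tilde w=w$. Every local minimizer of $L_\lambda$ is stable.

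### 3.2 Following Stable Points

We will see that mass can pile up in a few cells during pruning. To prevent this, one may impose the *cap*
$$\|w_c\|_1\le B_c:=\|w^*_c\|_1\quad\text{for all }c.$$
Transfers respect the cap, so local minimizers under the cap are stable too. Sort the caps as $B_{(1)}\ge B_{(2)}\ge\dots$ and put $b_k=\binom M{N+1}(B_{(k)}/M)^{N+1}$. Our two bounds are
$$\mathcal E=\frac{N+1}2\,\|\theta\|_q\,(R^*)^{2/(N+1)},\qquad 
\mathcal E_{\rm cap}=\frac{N+1}2\sum_k\theta_k\,b_k^{2/(N+1)} .$$

A *descent path* is a sequence with $w^{-1}=w^*$ and $L_{\lambda_k}(w^k)\le L_{\lambda_k}(w^{k-1})$ for $k\ge0$.

**Theorem 3 (Stable paths end well).** *Suppose each $w^k$ of a descent path is stable at $\lambda_k$. Then*
$$L_{\lambda_k}(w^k)\le\lambda_0R^*+\beta\,\mathcal E\qquad\text{for all }k .$$
*If the path obeys the cap, the same holds with $\mathcal E_{\rm cap}$.*

In particular $R(w^k)=O(1/\lambda_k)$, so the final rounding costs nothing in the limit:

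**Fact 4.** *For all $w$, $\ \sqrt{L(\Pi w)}\le\sqrt{L(w)}+\sqrt{Kd/2}\;R(w)^{1/(N+1)}$.*

For the squared loss, stability can be enforced directly, with the step size and any schedule of Kübler et al.

**Corollary 5 (Deterministic version).** *Let $L$ be the squared loss. At each $\lambda_k$, take one proximal gradient step with step size $1/(2\gamma_1)$. Then, while $\Gamma$ (with $\tilde w=w$) has a negative eigenvalue with eigenvector $\alpha$, move along whichever of $\pm V\alpha$ has nonpositive slope until a weight vanishes. At most $d$ such moves occur per step, and the bound of Theorem 3 holds. If proximal steps that violate the cap are discarded, the capped bound holds.*

### 3.3 Full Algorithm

Random noise can do the work of these eigenvector computations. Let $\operatorname{soft}(x,t)=\operatorname{sgn}(x)(|x|-t)_+$, applied entrywise, and let $\xi,\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors.

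> **Algorithm 1: Noisy gradual pruning**
>
> 1. Set $w^0=w^*+\sqrt\tau\,\xi$.
> 2. For $k=0,\dots,T-1$:
>    - $z\leftarrow w^k-\eta\nabla L(w^k)$
>    - $z_c\leftarrow\operatorname{soft}\big(z_c,\ 3\eta A(\|w^k_c\|_1-B_c)_+^2\big)$ for each cell $c$
>    - $w^{k+1}=\operatorname{prox}_{\eta\lambda_kR}(z)+\sqrt{2\eta\tau}\,\xi_k$
> 3. Return $\hat w=\Pi w^T$.

For $A=\tau=0$, the loop is the iteration of Kübler et al., who absorb the factor $\eta$ into $\lambda_0$. A positive $A$ enforces the cap softly.

**Theorem 6 (Main result).** *Let $K\ge\max\{d,\|w^*\|\}$, let $\nabla^2L$ be $K$-Lipschitz, and assume*
$$\langle\nabla L(w),w\rangle\ge\|w\|^2/K-K\quad\text{for all }w.\tag{2}$$
*For every $\varepsilon\in(0,1)$ there are parameters with $A=0$ and $T\le(K/\varepsilon)^{C}$ such that*
$$\mathbb E\,L(\hat w)\le\mathcal E+\varepsilon .$$
*With a suitable $A>0$, the same holds with $\mathcal E_{\rm cap}$. The constant $C$ depends only on $N$ and $M$.*

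The proof uses only that $p=\operatorname{prox}_{\eta\lambda_kR}(z)$ is a measurable function of $z$ satisfying
$$p_i=\operatorname{soft}\big(z_i,\ \eta\lambda_k\,e_N(|p_c|_{-i})\big)\tag{3}$$
for each coordinate $i$ of each cell $c$. So any coordinatewise minimizer of the proximal problem suffices.

If $L$ is convex or has bounded gradient, adding a small damping term $\mu\|w-w^*\|^2$ ensures (2). This raises each $\theta_k$ by $2\mu$, and $K$ becomes polynomial in $1/\mu$.

**Corollary 7 (2:4 sparsity).** *Let $L$ be a squared loss and $\|w^*\|_\infty\le1$. With suitable damping and $\operatorname{poly}(d/\varepsilon)$ steps, Algorithm 1 achieves*
$$\mathbb E\,L(\hat w)\le6\rho^{1/3}d^{2/3}+\varepsilon\ \text{ without the cap},\qquad \mathbb E\,L(\hat w)\le16\rho+\varepsilon\ \text{ with it}.$$

## 4 HARD INSTANCES

All instances here use 2:4 sparsity and a squared loss with $H_{ii}=1$. Their weights lie in $[0,4]$, so rescaling to $[-1,1]$ changes only constants.

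### 4.1 Sharpness

**Fact 8.**

*(a) For all $1\le m<n$, there is an instance with $\rho=4m+1$ on which every 2:4 sparse vector has loss at least $2m$.*

*(b) For $n\ge3$, there is an instance of rank 4 with $n+1$ cells such that every schedule admits a descent path of local minimizers with $L(\Pi w^k)\ge n^{2/3}$ for all $k\ge 0$.*

Thus the capped bound has the optimal order. Without the cap, the factor $d^{2/3}$ that Theorem 3 gives cannot be improved.

### 4.2 The Role of the Noise and of the Regularizer

Kübler et al. also consider simpler penalties, among them $(|u_{(3)}|^p+|u_{(4)}|^p)/p$ on the two smallest entries of a cell, for $p=1,2$. These are locally convex away from ties, and Theorem 3 has no analogue for them.

**Fact 9.** *Let $H=\mathbf 1\mathbf 1^\top\otimes I_4$ and $w_c^*=(2,2,1,1)$ for all $c$, so that $\rho=4$.*

*(a) Wanda has loss at least $2n^2$ after refitting. So does Algorithm 1 with $\tau=0$, if ties are broken by the same rule in every cell.*

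*(b) For both simpler penalties and every schedule, there is a descent path of local minimizers whose loss tends to $2n^2$.*

With noise, the loss on this instance is $O(n^{2/3})$, and $O(1)$ with the cap.

### 4.3 SparseGPT

SparseGPT with damping $\mu$ factors $(H+\mu I)^{-1}=U^\top U$ with $U$ upper triangular, and visits the cells in order. In each cell it prunes the two current weights with the smallest scores $|w_j|/U_{jj}$. Pruning $w_j$ subtracts $(w_j/U_{jj})U_{j,:}$ from $w$, so the later weights always minimize the damped loss given the earlier ones. For unit diagonal, the default is $\mu=0.01$.

Kübler et al. observe on an example with two cells that this rule can postpone a loss. It can also multiply the loss at every cell.

**Theorem 10.** *For $0<\mu\le0.01$ and $n\ge2$, there is an instance with $n$ cells on which SparseGPT has loss at least $(16/9)^{n-1}/1900$. On the same instance, the masks of SparseGPT and Wanda have loss at least $n^2$ after refitting.*

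Noisy gradual pruning has loss $O(n)$ on this instance, by Corollary 7.

## 5 Discussion

Gradual pruning has a worst-case guarantee that Wanda and SparseGPT lack, even when these are followed by refitting. The guarantee comes from the nonconvexity that makes the proximal operator difficult to compute.

The result has three limits. First, Theorem 6 uses very small steps, and its polynomial has a degree far too high for practice. Corollary 5 allows practical schedules, but needs eigenvectors. Second, the bounds are additive, so they do not compare the output with the best mask for a given instance. Third, for nonconvex losses, $\theta_k$ requires a curvature bound at every point. We have run no experiments, and we do not know whether noise, transfers or the cap help on language models.

## References

- Ageev, A., Sviridenko, M. Pipage rounding. *J. Comb. Optim.* 8, 2004.
- Balasubramanian, K., Chewi, S., Erdogdu, M., Salim, A., Zhang, S. Towards a theory of non-log-concave sampling. COLT, 2022.
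- Bansal, N., Dadush, D., Garg, S., Lovett, S. The Gram–Schmidt walk. STOC, 2018.
- Bian, W., Chen, X., Ye, Y. Complexity analysis of interior point algorithms for non-Lipschitz and nonconvex minimization. *Math. Program.* 149, 2015.
- Chee, J., et al. DiscQuant. arXiv:2501.06417, 2025.
- Chen, X., Du, S., Tong, X. On stationary-point hitting time and ergodicity of stochastic gradient Langevin dynamics. arXiv:1904.13016, 2019.
- Chen, X., Xu, F., Ye, Y. Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization. *SIAM J. Sci. Comput.* 32, 2010.
- Chmiel, B., Hubara, I., Banner, R., Soudry, D. Minimum variance unbiased N:M sparsity for the neural gradients. ICLR, 2023.
- Davis, D., Díaz, M., Drusvyatskiy, D. Escaping strict saddle points of the Moreau envelope in nonsmooth optimization. arXiv:2106.09815, 2021.
- Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.
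- Frantar, E., Alistarh, D. SparseGPT. ICML, 2023.
- Harshaw, C., Sävje, F., Spielman, D., Zhang, P. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *JASA*, 2024.
- Koyuncu, E. Theoretical guarantees for one-shot magnitude pruning and compute-adaptive early exit. arXiv:2609.12337, 2026.
- Kübler, J. M., et al. A proximal operator for inducing 2:4-sparsity. arXiv:2501.18015, 2025.
- Larsen, K. G. Constructive discrepancy minimization with hereditary L2 guarantees. arXiv:1711.02860, 2017.
- Liu, H., et al. ProxSparse. ICML, 2025. arXiv:2502.00258.
- Sohl-Dickstein, J., Weiss, E., Maheswaranathan, N., Ganguli, S. Deep unsupervised learning using nonequilibrium thermodynamics. ICML, 2015.
- Sun, M., Liu, Z., Bair, A., Kolter, J. Z. A simple and effective pruning approach for large language models. ICLR, 2024.
- Zhang, H., Saab, R. Unified stochastic framework for neural network quantization and pruning. arXiv:2412.18184, 2024.

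## A Proofs

### A.1 Proof of Lemma 1

We use the Loomis–Whitney inequality for product measures (Finner, 1992). For finite measures $\mu_1,\dots,\mu_{k+1}$ on a finite set and a set $\mathcal T$ of $(k+1)$-tuples, it states that
$$\Big(\bigotimes_j\mu_j\Big)(\mathcal T)^k\le\prod_{l=1}^{k+1}\Big(\bigotimes_{j\ne l}\mu_j\Big)(\mathrm{pr}_l\mathcal T),$$
where $\mathrm{pr}_l$ deletes coordinate $l$.

Let $u_1\ge\dots\ge u_{m+N+1}>0$ be the nonzero magnitudes, and put $a_k=e_k(u_1,\dots,u_{m+k})$ for $1\le k\le N+1$. The claim is $a_{N+1}\le a_{N-1}^q$.

Define $\mu_j(\{t\})=u_{j+t}$ on $\{0,\dots,m\}$, and let $\mathcal T_k$ be the set of nondecreasing $k$-tuples. The substitution $i_j=j+t_j$ gives $a_k=(\mu_1\otimes\dots\otimes\mu_k)(\mathcal T_k)$. Now $\mathrm{pr}_l\mathcal T_{k+1}\subseteq\mathcal T_k$ and $\mu_{j+1}\le\mu_j$. So for $\mathcal T=\mathcal T_{k+1}$ each factor on the right is at most $a_k$, and $a_{k+1}^k\le a_k^{k+1}$. Apply this with $k=N$ and $k=N-1$. ∎

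### A.2 Proof of Lemma 2

Let $t$ be the $k$-th largest value, and assume $t>0$. Restrict $\Gamma$ to $k$ cells with $r(\tilde w_c)\ge t$, and let $V_k$ consist of their columns. In these cells, Lemma 1 gives
$$e_{N-1}(|w_c|_{-ij})\ge e_{N-1}(|\tilde w_c|_{-ij})\ge t^{1/q}.$$
Hence $V_k^\top\nabla^2L(w)V_k\succeq(\lambda t^{1/q}-\nu)I$, so $\lambda t^{1/q}-\nu\le\theta_k$. ∎

### A.3 Proof of Theorem 3

Define, without and with the cap respectively,
$$\Phi(\lambda)=\sum_k(\theta_k/\lambda)^q\qquad\text{or}\qquad\Phi(\lambda)=\sum_k\min\{b_k,(\theta_k/\lambda)^q\}.$$
Maclaurin's inequality gives $r(u)\le\binom M{N+1}(\|u\|_1/M)^{N+1}$. Together with Lemma 2, this yields $R(w^k)\le\Phi(\lambda_k)$.

Put $\Delta_j=\lambda_{j+1}-\lambda_j=\beta(\lambda_j-\lambda_j/\beta)$. The function $\Phi$ is nonincreasing, and
$$\int_0^\infty\min\{b,(\theta/\lambda)^q\}\,d\lambda=\frac{N+1}2\,\theta\,b^{2/(N+1)}.$$
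Therefore
$$\sum_{j\ge0}\Delta_j\min\{R^*,\Phi(\lambda_j)\}\le\beta\int_0^\infty\min\{R^*,\Phi(\lambda)\}\,d\lambda\le\beta\mathcal E,\tag{4}$$
with $\mathcal E_{\rm cap}$ in the capped case.

Let $E_k=L_{\lambda_k}(w^k)$. Descent gives $E_0\le\lambda_0R^*$ and $E_{k+1}\le E_k+\Delta_kR(w^k)$. Since $R(w^k)\le E_k/\lambda_k$, the ratio $E_k/\lambda_k$ is nonincreasing, so $R(w^k)\le R^*$. Sum the increments and apply (4). ∎

### A.4 Proofs of Fact 4 and Corollary 5

From $L\ge0$ and $\|\nabla^2L\|\le K$ we get $\|\nabla L\|^2\le2KL$, so $\sqrt L$ is $\sqrt{K/2}$-Lipschitz. Every entry that $\Pi$ removes from cell $c$ has magnitude at most $r(w_c)^{1/(N+1)}$. This proves Fact 4.

A proximal gradient step with step size $1/\|\nabla^2L\|$ does not increase $L_\lambda$. Along each subsequent move, $L_\lambda$ is a concave quadratic with nonpositive initial slope, so it does not increase there either. Each move preserves all $\|w_c\|_1$, creates no nonzero entry, and removes at least one. After at most $d$ moves the point is stable, and Theorem 3 applies. ∎

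### A.5 Proof of Theorem 6

We treat both cases together, and write $\mathcal E$ and $\Phi$ for the relevant versions. Call a quantity *polynomial* if it is at most $(K/\varepsilon)^{C}$ for some $C=C(N,M)$. Both $R^*$ and $\mathcal E$ are polynomial, since $\theta_k\le K$.

Set $\lambda_0=\varepsilon/(8+8R^*)$. By Fact 4 and the inequalities of Minkowski and Jensen, there is a polynomial $\Lambda\ge2$ for which it suffices to prove
$$\mathbb E\,L_\Lambda(w^T)\le\mathcal E+\varepsilon/2 .\tag{5}$$
Put $\delta=\varepsilon\lambda_0/(8\Lambda)$. For $\lambda\in[\lambda_0,\Lambda]$, define
$$F_\lambda(w)=L(w)+\Psi(|w|),\qquad\Psi(x)=\sum_c\Big[\lambda e_{N+1}(x_c)+A(\mathbf 1^\top x_c-B_c)_+^3\Big].$$
The gradient and Hessian at $t=0$ of $t\mapsto F_\lambda(w\odot(\mathbf 1+t))$ are
$$y_i=w_i\partial_iL+|w_i|\,\partial_i\Psi(|w|),\qquad S_{ij}=w_iw_j\partial_{ij}L+|w_iw_j|\,\partial_{ij}\Psi(|w|).$$
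Both are locally Lipschitz on all of $\mathbb R^d$. So is the negative part $S_-\succeq0$, which is the projection of $-S$ onto the positive semidefinite cone. We measure non-stationarity by
$$D_\lambda(w)=\|y\|^2+\operatorname{tr}S_-^3 .$$

**Step 1: Nearly stationary points have a small regularizer.** Let $\nu\in(0,1)$, and in the capped case take $A=K/\nu^3$. Suppose $D_\lambda(w)\le\nu^9$. Then
$$K\ge\sqrt d\ge\sum_iy_i=\langle\nabla L,w\rangle+(N+1)\lambda R(w)+3A\sum_c\|w_c\|_1(\|w_c\|_1-B_c)_+^2 .$$
By (2), this gives $\|w\|\le2K$. In the capped case it also gives $\|w_c\|_1\le B_c+\nu$.

Obtain $\tilde w$ by zeroing all entries of magnitude below $\nu$. Every $V\alpha$ equals $w\odot t$ for some $t$ with $\|t\|\le\|\alpha\|/\nu$, and the cap term is constant along $V\alpha$. Since $S\succeq-\nu^3I$, we get $\Gamma\succeq-\nu I$.

By Lemma 2, the $k$-th largest $r(\tilde w_c)$ is at most $((\theta_k+\nu)/\lambda)^q$. In the capped case it is also at most $\binom M{N+1}((B_{(k)}+\nu)/M)^{N+1}$. Moreover $R(w)\le R(\tilde w)+d\nu\|w\|_1^N$. So $R(w)-\Phi(\lambda)$ is at most $\nu$ times a polynomial quantity that does not depend on $\nu$ or $A$. We can thus fix $\nu$, with $1/\nu$ polynomial, such that
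$$D_\lambda(w)\le\nu^9\quad\Longrightarrow\quad R(w)\le\Phi(\lambda)+\delta/2 .\tag{6}$$

The remaining parameters depend on a large integer $J$, which is chosen last:
$$\tau=J^{-4},\quad s=\tau^7,\quad\eta=s^6,\quad T=\tau^{-11/4}/\eta,\quad\beta=(\Lambda/\lambda_0)^{1/T},\quad\sigma=\sqrt{2\eta\tau}.$$
Below, $P$ denotes a polynomial quantity *independent of $J$*, and $Q(w)=P(1+\|w\|)^C$. Both may change from line to line.

**Step 2: Moments, and time spent near zero.** Write an iteration as
$$w^{k+1}=p^k+\sigma\xi_k,\qquad p^k=w^k-\eta g^k .$$
By (3), both thresholding operations shrink every coordinate, and $\|g^k\|\le Q(w^k)$. We have $\|\nabla L(w)\|\le K(\|w\|+K)$. So for $\eta\le1/(2K^3)$, assumption (2) gives
$$\|p^k\|^2\le\|w^k-\eta\nabla L(w^k)\|^2\le(1-\eta/K)\|w^k\|^2+3\eta K .$$
For fixed $p$ and an integer $m\ge1$,
$$\big(\mathbb E\|p+\sigma\xi\|^{2m}\big)^{1/m}\le\|p\|^2+(d+2m)\sigma^2.$$
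This follows by differentiating in $\sigma^2$, using the heat equation and Jensen's inequality. By Minkowski's inequality, $a_k=(\mathbb E\|w^k\|^{2m})^{1/m}$ then satisfies
$$a_{k+1}\le(1-\eta/K)a_k+\eta(3K+2d+4m).$$
Hence $\mathbb E\,Q(w^k)\le P$ for all $k$.

Let $\pi_k=\Pr(\min_i|w^k_i|\le2s)$ and $\varphi(x)=\sqrt{x^2+s^2}$. This function is convex, with $|\varphi'|\le1$ and $|\varphi'''|\le3/s^2$, and $\varphi''\ge1/(12s)$ on $[-2s,2s]$. Taylor's formula gives
$$\mathbb E\big[\varphi(w_i^{k+1})-\varphi(w_i^k)\big]\ge\frac{\eta\tau}{12s}\Pr(|w_i^k|\le2s)-P\eta-P\eta^{3/2}/s^2 .$$
Sum over $i$ and $k$, and use $\eta^{3/2}/s^2=\eta s$ and $T\eta\ge1$. This yields
$$\frac1T\sum_{k<T}\pi_k\le Ps/\tau=P\tau^6 .\tag{7}$$

**Step 3: One step of the free energy.** Choose a smooth even function $\chi$ with $0\le\chi(x)\le|x|$, with equality on the right for $|x|\ge s$, and with $|\chi^{(j)}|\le Cs^{1-j}$ for $j=1,2,3$. Let $F^s_\lambda=L+\Psi\circ\chi$, with $\chi$ applied entrywise, and let $G=\nabla F^s_\lambda$. Then $|F^s_\lambda-F_\lambda|\le sQ$ and $\|G\|\le Q$. The local Lipschitz constant of $\nabla G$ is at most $Q/s^2$.

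Fix $k$, and write $\lambda=\lambda_k$, $X=w^k$ and $X'=X-\eta g+\sigma\xi$. Let $h$ denote differential entropy. It is finite for all iterates, since they have a Gaussian component and finite variance. Let $u$ be any locally Lipschitz vector field such that $u$ and its derivative are bounded by $Q$. We claim that
$$\begin{aligned}&\big[\mathbb EF_\lambda^s(X')-\tau h(X')\big]-\big[\mathbb EF_\lambda^s(X)-\tau h(X)\big]\\&\qquad\le\eta\,\mathbb E\big[\|u\|^2-2\langle u,\nabla F_\lambda\rangle+2\tau\operatorname{div}u\big](X')+P\eta(s+\sqrt{\pi_k}).\end{aligned}\tag{8}$$

Put $f=2u-G$. We have $h(X)-h(X')=h(X\mid X')-h(X'\mid X)$. By Gibbs' inequality, $h(X\mid X')$ is at most the cross-entropy relative to $\mathcal N(X'+\eta f(X'),\sigma^2I)$. Since $\xi$ is independent of $g$,
$$\begin{aligned}\tau\big(h(X)-h(X')\big)&\le\frac1{4\eta}\,\mathbb E\big[\|\sigma\xi+\eta(f(X')-g)\|^2-\|\sigma\xi\|^2\big]\\&=\tfrac12\mathbb E\langle\sigma\xi,f(X')\rangle+\tfrac\eta4\,\mathbb E\|f(X')-g\|^2 .\end{aligned}$$
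For the energy we use the trapezoid rule, whose expected error is at most $P\eta^{3/2}/s^2=P\eta s$:
$$\mathbb E\big[F_\lambda^s(X')-F_\lambda^s(X)\big]\le\tfrac12\mathbb E\langle\sigma\xi,G(X')\rangle-\tfrac\eta2\,\mathbb E\langle G(X)+G(X'),g\rangle+P\eta s .$$
Add the two bounds. The terms $\langle\sigma\xi,G(X')\rangle$ cancel, and Gaussian integration by parts gives $\mathbb E\langle\sigma\xi,u(X')\rangle=2\eta\tau\,\mathbb E\operatorname{div}u(X')$. Apart from $P\eta s$, what remains is $\eta$ times the expectation of
$$\tfrac14\|2u(X')-G(X')-g\|^2-\tfrac12\langle G(X)+G(X'),g\rangle .$$
If $G(X)$, $G(X')$ and $g$ are all replaced by $\nabla F_\lambda(X')$, which exists almost surely, this becomes $\|u\|^2-2\langle u,\nabla F_\lambda\rangle$.

To bound the cost of the replacement, consider the event that $\min_i|X_i|>2s$ and $\eta\|g\|+\sigma\|\xi\|<s$. On it, $X$, $p^k$ and $X'$ lie in one orthant, and all their coordinates exceed $s$ in magnitude. No coordinate is thresholded to zero. By (3), $g$ is therefore the gradient of $L$ and of the cap term at $X$, plus $\lambda\nabla R(p^k)$. So all three vectors are within $sQ(X)$ of $\nabla F_\lambda(X')$.

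The complementary event has probability at most $\pi_k+P\eta/s^2$. By Cauchy–Schwarz and the moment bounds, it contributes at most $P(\sqrt{\pi_k}+s)$. This proves (8).

**Step 4: A vector field that detects negative curvature.** Take
$$u=\tau^{3/2}\,w\odot(Zy),\qquad Z=S_-^2+\sqrt\tau\,I .$$
Then $\|u\|^2\le\tau^3Q$. Off the coordinate hyperplanes we have $y=w\odot\nabla F_\lambda$ and $w_i\partial_iy_j=S_{ij}+\mathbb 1_{i=j}\,y_j$. Hence
$$\langle u,\nabla F_\lambda\rangle=\tau^{3/2}y^\top Zy\ge\tau^2\|y\|^2,$$
and almost everywhere
$$\begin{aligned}\tau^{-3/2}\operatorname{div}u&=\operatorname{tr}(ZS)+\sum_jZ_{jj}y_j+\sum_{i,j}\partial_i(w_iZ_{ij})\,y_j\\&\le-\operatorname{tr}S_-^3+\sqrt\tau\,Q+Q\|y\| .\end{aligned}$$
Using $2\tau^{5/2}Q\|y\|\le\tau^2\|y\|^2+\tau^3Q^2$, we obtain
$$\|u\|^2-2\langle u,\nabla F_\lambda\rangle+2\tau\operatorname{div}u\le-\tau^{5/2}D_\lambda+\tau^3Q .\tag{9}$$

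**Step 5: Summation.** Let $E_k=\mathbb EF_{\lambda_k}(w^k)$. Raising $\lambda_j$ to $\lambda_{j+1}$ increases $F^s_\lambda$ by at most $\Delta_jR$. We insert (9) into (8) and sum, using three estimates:

- At the start, $E_0\le\lambda_0R^*+P\sqrt\tau$.
- The second moment bound gives $h(w^k)\le P$, and $h(w^0)=\frac d2\log(2\pi e\tau)$. So $\tau(h(w^k)-h(w^0))\le P\sqrt\tau$.
- By (7) and Cauchy–Schwarz, the error terms of (8) and (9) sum to at most $PT\eta\tau^3=P\tau^{1/4}$.

For every $k\le T$, this gives
$$E_k+\eta\tau^{5/2}\sum_{j<k}\mathbb ED_{\lambda_j}(w^{j+1})\le\lambda_0R^*+P\tau^{1/4}+\sum_{j<k}\Delta_j\,\mathbb ER(w^{j+1}).$$
By (6), Markov's inequality and Cauchy–Schwarz,
$$\begin{aligned}\mathbb ER(w^{j+1})&\le\Phi(\lambda_j)+\delta/2+P\sqrt{\mathbb ED_{\lambda_j}(w^{j+1})}\\&\le\Phi(\lambda_j)+\delta+P\,\mathbb ED_{\lambda_j}(w^{j+1}).\end{aligned}$$
Also $\Delta_j\le\Lambda(\beta-1)\le P/T=P\tau^{1/4}\cdot\eta\tau^{5/2}$. Now choose a polynomial $J$ so large that $P\tau^{1/4}\le\delta$. The terms containing $D$ are then absorbed by the left side, which leaves
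$$E_k\le\lambda_0R^*+\delta+\sum_{j<k}\Delta_j\min\big\{\mathbb ER(w^{j+1}),\ \Phi(\lambda_j)+\delta\big\}.\tag{10}$$

Put $\bar R=R^*+\delta/\lambda_0$. We show by induction that $E_k\le\lambda_k\bar R$, and hence $\mathbb ER(w^k)\le\bar R$. For $k=0$ this is (10). If it holds below $k$, then (10) gives
$$E_k\le\lambda_{k-1}\bar R+\Delta_{k-1}E_k/\lambda_k,$$
which rearranges to the claim. Finally, (10) and (4) yield
$$E_T\le\lambda_0R^*+\delta+\Lambda\delta/\lambda_0+\beta\mathcal E\le\beta\mathcal E+3\varepsilon/8 .$$
Since $(\beta-1)\mathcal E\le P/T\le\varepsilon/8$ and $L_\Lambda\le F_\Lambda$, this proves (5). The number of steps $T$ is a fixed power of $J$, so it is polynomial. ∎

### A.6 Proof of Corollary 7

Apply Theorem 6 to $H+\mu I$. We have $q=3$, $R^*\le4n=d$ and $b_k\le4$. By (1), the undamped loss satisfies $\|\theta\|_3\le4\rho^{1/3}$ and $\|\theta\|_1\le4\rho$. Thus
$$\mathcal E\le6\rho^{1/3}d^{2/3},\qquad\mathcal E_{\rm cap}\le6\cdot4^{2/3}\rho\le16\rho .$$
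Damping adds $O(\mu d)$ to both bounds, so we take $\mu$ to be a small multiple of $\varepsilon/d$. ∎

### A.7 Proof of Fact 8

(a) Take $H=I_{4m}\oplus\mathbf 1\mathbf 1^\top$ and $w^*=\mathbf 1$. Each of the first $m$ cells contributes at least 2.

(b) Let $x_0,x_1,x_2,x_3$ be orthonormal. Put $a=n^{1/3}$ and $\omega=\sqrt{1-3a^2/n^2}$, and define the unit vector $x=\omega x_0+\frac an(x_1+x_2+x_3)$. Let $H$ be the Gram matrix of the following features:

- $n$ ordinary cells have features $(x_0,x_0,x,x_0)$ and dense weights $(2,2,1,0)$.
- One special cell has features $(x_1,x_2,x_3,x_0)$ and dense weights zero.

Fix $\lambda$. For $t\ge0$, let
$$m(t)=\min_{u\in\mathbb R^3}\ \|u-t\mathbf 1\|^2+\lambda|u_1u_2u_3|.$$
Minimizers lie in $[0,t]^3$. Scaling a minimizer shows that $m$ is nondecreasing. Shifting one by $(a-t)\mathbf 1$ shows that $m(a)\le m(t)+\lambda(a^3-t^3)$ for $t\le a$. Hence
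$$m(t)\ge m(a)-3\lambda a^2|t-a| .$$

Let $w_\lambda$ have ordinary cells $(2,2+\omega,0,0)$ and special cell $(u,0)$, where $u$ attains $m(a)$. Then $L_\lambda(w_\lambda)=m(a)\le\lambda n\le L_\lambda(w^*)$. Since $u$ is a global minimizer for each $\lambda$, the points $w_{\lambda_k}$ form a descent path.

For $w$ near $w_\lambda$, let $\zeta$ be the sum of the third weights of the ordinary cells. These cells contribute at least $3|\zeta|$ to $R$. Therefore
$$L_\lambda(w)\ge m\big(a(1-\zeta/n)\big)+3\lambda|\zeta|\ge m(a),$$
so $w_\lambda$ is a local minimizer. In $\Pi w_\lambda$ one of $u_1,u_2,u_3$ is zero, and the loss is at least $a^2$. ∎

### A.8 Proof of Fact 9

Here $L(w)=\|\sum_c(w_c-w_c^*)\|^2$.

(a) Both methods treat all cells identically, so they return the same mask in every cell. Two of the four features are then absent, and each costs at least $n^2$.

(b) Where the first two entries of every cell are strictly the largest in magnitude, the objective equals the convex function $L+\frac\lambda p\sum_c(|w_{c,3}|^p+|w_{c,4}|^p)$. This function is minimized by the cells $(2,2,t,t)$, with $t=(1-\frac\lambda{2n})_+$ for $p=1$ and $t=\frac{2n}{2n+\lambda}$ for $p=2$. These points and $w^*$ lie in that open region. So they form a descent path of local minimizers, and $t\to0$. ∎

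### A.9 Proof of Theorem 10

**The instance.** We first define the Hessian on the first three coordinates of all cells. Let $a=\frac23(-1,-1,2)^\top$. Let $Y\in\mathbb R^{3n\times3n}$ have the block $a\mathbf 1^\top$ in each position $(c,c+1)$, and zeros elsewhere. Then $\|Y\|=\sqrt8$, and $Y^2=0$ because $\mathbf 1^\top a=0$. Put
$$G=\big((I-Y)^\top(I-Y)\big)^{-1}=(I+Y)(I+Y)^\top\succeq(1+\sqrt8)^{-2}I\succeq I/15 .$$
The diagonal part $D$ of $G$ has entries $(\frac73,\frac73,\frac{19}3)$ in each cell except the last, where they equal 1. Define
$$H_1=(1+\mu)D^{-1/2}GD^{-1/2}-\mu I\succeq\Big(\frac1{95}-\frac1{100}\Big)I=\frac I{1900}.$$
This matrix has unit diagonal. On these coordinates, take $w^*=D^{1/2}x^*$ with $x_c^*=(2,2,1)$.

The fourth coordinates of all cells have weight 1 and Hessian $\mathbf 1\mathbf 1^\top$, and are uncorrelated with the rest. The updates of SparseGPT do not mix the two groups.

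**The run.** On the first group, $U=(1+\mu)^{-1/2}(I-Y)D^{1/2}$. In the variables $x=D^{-1/2}w$, the scores are $\sqrt{1+\mu}\,|x_j|$. Pruning a third coordinate of value $t$ adds $\frac43t\,\mathbf 1$ to the next cell.

We show by induction that positions 3 and 4 are pruned in every cell. If this holds before cell $c$, then
$$x_c=(1+t_c,\ 1+t_c,\ t_c),\qquad t_1=1,\quad t_{c+1}=1+\tfrac43t_c,$$
and in particular $t_c\ge c$. The remaining fourth weights minimize the damped loss, so each equals $1+\frac{c-1}{n-c+1+\mu}\le c$. Also $U_{jj}^{-2}\le1+\mu$, since $U_{jj}^{-2}$ is a Schur complement in $H+\mu I$. So the fourth score is at most $c\sqrt{1+\mu}$. Positions 1 and 2 therefore have strictly the largest scores, which completes the induction.

**The loss.** The first weight of the last cell has moved by $t_n-1\ge(4/3)^{n-1}$. The lower bound on $H_1$ now gives the first claim.

Wanda keeps the two largest dense weights, so it also prunes positions 3 and 4 in every cell. With all fourth weights at zero, the second group contributes $n^2$ to the loss, whatever the other weights are. ∎
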